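# Link Analysis on a Random Crawl of an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng, Zheng and Jordan showed that a few links can overturn HITS when the eigengap is small, and a single link is known to be enough to reorder PageRank. We ask whether such instabilities survive when the graph is observed through a random crawl. Take any graph on $n$ pages, fetch each page with a fixed probability $q\in(0,1)$, and then discard the out-links of about $k$ more pages at random. The PageRank order of any two pages changes with probability $O(k/\sqrt n)$, whatever the reset probability. The HITS vectors move by $O(kn^{-1/2}\log^{3/2}(n/\eta))$ in expectation, if we leave out crawls whose two largest distinct eigenvalues are within relative distance $\eta$. Since $\eta$ may be $n^{-100}$, the eigengap enters only as a numerical precision. We also show that the crawl itself creates an eigengap when the top eigenvalue is large compared with $\sqrt n$ times the maximum out-degree. The $\sqrt n$ scale is optimal in all three results.

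## 1 Introduction

HITS [Kleinberg, 1998] and PageRank [Brin and Page, 1998] rank pages by an eigenvector of a matrix built from a crawl. Crawls are incomplete, and which pages they miss is partly a matter of chance. Ng, Zheng and Jordan [2001a] asked whether the rankings depend on that chance. Their experiments removed pages at random. Their theorems concern adversarial changes, and give bounds that deteriorate with the inverse eigengap for HITS and the inverse reset probability for PageRank.

Later worst-case results on rankings were negative. Neither algorithm is rank-stable, even on authority-connected graphs [Borodin et al., 2005; Lempel and Moran, 2005]. Positive results have mostly taken one of three routes:

- They change the algorithm [Ng et al., 2001b].
- They draw the links from a generative model [Donato et al., 2006; Dasaratha, 2017].
- They assume a spectral gap [Peng and Yoshida, 2020; Gaitonde and Mossel, 2025; Shen and Kolaczyk, 2026].

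The strongest tool we know that applies to arbitrary graphs is the recent bound of $8T\sqrt n$ on the average sensitivity of degree-$T$ polynomial threshold functions [OpenAI, 2026]. It covers the ranking produced by $T$ iterations of HITS. However, resolving a relative gap $\eta$ takes about $1/\eta$ iterations, and the bound is empty once $T\ge\sqrt n$.

In this paper the graph is arbitrary and the algorithms are unchanged. We assume that the crawl and the perturbation are both random, and that a page which is not fetched loses its out-links. This is a smoothed form of average sensitivity [Varma and Yoshida, 2021]. For PageRank we obtain rank stability with no dependence on the reset probability (Theorem 2). For HITS we obtain stability of the weights, in norm and page by page, with only polylogarithmic dependence on the eigenvalue separation (Theorem 1). Theorem 3 bounds the probability of a small eigengap.

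## 2 An Example

Consider the two-candidate example of Ng et al. [2001a], in which $m$ pages link to one site and $m$ others link to a rival. HITS gives all the authority to the site with more links, so on the full graph the loss of one page decides the outcome.

Now let a crawler fetch each page with probability $0.7$. The two link counts typically differ by about $\sqrt m$, and losing one more page matters with probability about $1/\sqrt m$. The randomness of the crawl has broken the tie.

This calculation relies on two fixed communities whose eigenvalues are independent sums. In a general graph the communities overlap, their eigenvalues are nonlinear in the crawl, and the crawl determines which communities exist. We will see that the $1/\sqrt n$ rate persists.

## 3 Overview of the Model and Algorithms

### 3.1 Random crawls

Let $A$ be the adjacency matrix of a directed graph on $[n]$, with $n\ge2$. Nonnegative link weights are allowed. A *crawl* is a set $S\subseteq[n]$ of fetched pages, and $A_S$ is $A$ with the rows outside $S$ set to zero. An unfetched page can still be linked to and ranked.

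Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and put $S_t=\{i:U_i\le t\}$. For $0\le\tilde q\le q\le1$ we compare the crawl $S=S_q$ with the perturbed crawl $\tilde S=S_{\tilde q}$. The expected number of pages lost is $k=(q-\tilde q)n$. We measure the perturbation by

$$\kappa=\sqrt n\int_{\tilde q}^{q}\frac{dt}{\sqrt{t(1-t)}} .$$

For fixed $q\in(0,1)$ we have $\kappa=O(k/\sqrt n)$. If $\tilde q\ge1/2$, then $\kappa\le\sqrt2\,k/\sqrt{(1-q)n}$. So $\kappa$ is small when $k$ is small compared with the square root of the number of pages already missed.

Norms are Euclidean or spectral, $J$ is the all-ones matrix, and $C$ is an absolute constant that may change between lines.

### 3.2 HITS algorithm

Let $K$ be a symmetric $n\times n$ matrix with nonnegative entries. Write $K_S$ for its principal submatrix on $S$ and $\lambda_1(S)$ for the largest eigenvalue of $K_S$. Let $x(S)$ be the normalized projection of the all-ones vector onto the corresponding eigenspace, extended by zeros.

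For $K=AA^T$, the vector $x(S)$ is the hub vector to which HITS converges on $A_S$ from all-ones hub weights. The authority vector is $a(S)=A^Tx(S)/\sqrt{\lambda_1(S)}$. If $K$ is instead the adjacency matrix of an undirected graph, $x(S)$ is the eigenvector centrality of the induced subgraph.

Call $S$ *$\eta$-separated* if $K_S\ne0$, $\lambda_1(S)\ge\eta\|K\|$, and $K_S$ has no eigenvalue in the open interval $(\lambda_1(S)-\eta\|K\|,\lambda_1(S))$. A repeated top eigenvalue is allowed.

### 3.3 PageRank algorithm

PageRank $p(S)$ is the stationary distribution of the random surfer on $A_S$ with reset probability $\epsilon\in(0,1)$. As in [Ng et al., 2001a], the surfer jumps uniformly from a page without out-links.

Let $P$ be $A$ with each nonzero row scaled to sum to one, and let $P_S$ keep only the rows in $S$. Then $p(S)^T$ is a positive multiple of $\mathbf 1^T(I-(1-\epsilon)P_S)^{-1}$.

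## 4 Analysis of Algorithms

We start with two lemmas used for both algorithms. A *face* is given by disjoint sets $B$ and $R$, and consists of the sets $S$ with $B\subseteq S\subseteq B\cup R$. On a face, $S$ is uniformly random and $m=|R|$.

For $i\in R$, put $\chi_i=1$ if $i\in S$ and $\chi_i=-1$ otherwise. Write $F^+=F(S\cup\{i\})$ and $F^-=F(S\setminus\{i\})$. For any function $F$,

$$\mathbb E[F^+-F^-]=2\,\mathbb E[\chi_iF],\qquad\text{and hence}\qquad\Big|\sum_{i\in R}\mathbb E[F^+-F^-]\Big|\le2\sqrt m\,\max|F|. \tag{1}$$

**Lemma 1.** *Let $g_i(S)\ge0$ depend only on $S\setminus\{i\}$. Suppose $\sum_{i\in R}\mathbb E g_i\le b\sqrt m$ on every face. Then for $0<t<1$,*

$$\sum_{i=1}^n\mathbb E\,g_i(S_t)\le b\sqrt{\frac n{2t(1-t)}} .$$

*If also $\|F^+-F^-\|\le g_i$ for all $i$, then $\mathbb E\|F(S_q)-F(S_{\tilde q})\|\le b\kappa/\sqrt2$.*

**Proof.** Let $r=\min(t,1-t)$ and put each page in $R$ independently with probability $2r$. Take $B=[n]\setminus R$ if $t\ge1/2$, and $B=\emptyset$ otherwise. A uniform point of this random face has the law of $S_t$, and the event $i\in R$ is independent of $g_i$. Therefore

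$$2r\sum_i\mathbb Eg_i(S_t)\le b\,\mathbb E\sqrt{|R|}\le b\sqrt{2rn}.$$

This gives the first claim. For the second,

$$\|F(S_q)-F(S_{\tilde q})\|\le\sum_i1\{\tilde q<U_i\le q\}\,g_i(S_{U_i}),$$

and the right side has expectation $\int_{\tilde q}^q\sum_i\mathbb Eg_i(S_t)\,dt$. ∎

Next let $M$ be any nonnegative square matrix, not necessarily symmetric, and let $z$ be any real vector. Call $S$ *admissible* if the principal submatrix $M_S$ has spectral radius below one. In that case $(I-M_S)^{-1}$ is entrywise nonnegative, and there is a unique vector $u$ that vanishes off $S$ and satisfies $u=z+Mu$ on $S$.

Put $w=z+Mu$. Let $\sigma_i=1$ if $w_i>0$ and $\sigma_i=-1$ otherwise, and define

$$D=\sum_{i\in R}\chi_i\sigma_i .$$

Each $\sigma_i$ may depend on the whole crawl. The next lemma shows that $D$ still satisfies the exponential moment bound of a sum of independent signs, however close the spectral radius is to one.

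**Lemma 2.** *On every face and for every $s\ge0$,*

$$\mathbb E\big[1\{S\text{ admissible}\}\,e^{sD}\big]\le e^{s^2m/2}.$$

**Proof.** Fix $T\subseteq R$. Call $S$ a *sink* if it is admissible and $\chi_i\sigma_i=1$ for all $i\in T$. We claim that two sinks $S,S'$ which agree off $T$ are equal. Let $u,w$ and $u',w'$ be their vectors.

If $i\notin S$, then $u_i=0$ and $u_i'\ge0$. Indeed, either $i\notin S'$, or $i\in T\cap S'$ and $u'_i=w'_i>0$.

If $i\in S$, then $u_i=w_i$ and $u'_i\ge w'_i$. Indeed, either $i\in S'$, or $i\in T\setminus S'$ and $u'_i=0\ge w'_i$.

It follows that $(I-M_S)(u'-u)|_S\ge0$, so $u'\ge u$ everywhere. By symmetry $u'=u$. Hence $w'=w$ and $S'=S$.

The product $\prod_{i\in T}(1+\chi_i\sigma_i)$ equals $2^{|T|}$ at a sink and $0$ at any other admissible set. Conditioning on $S\setminus T$ gives

$$\mathbb E\Big[1\{S\text{ admissible}\}\prod_{i\in T}(1+\chi_i\sigma_i)\Big]\le1 .$$

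Now average over a random $T$ that contains each element of $R$ with probability $\tanh s$. The product becomes $\prod_{i\in R}(1+\chi_i\sigma_i\tanh s)=e^{sD}/\cosh^m s$. Finally, $\cosh s\le e^{s^2/2}$. ∎

When every set is admissible, these signs form the unique sink orientation of a linear complementarity problem [Stickney and Watson, 1978; Szabó and Welzl, 2001]. The comparison of $u$ with $u'$ is the one used in policy iteration [Howard, 1960]. What matters for HITS is that the comparison does not require $S\cup S'$ to be admissible. Bounding influences by correlating with a sum of signs is also a known device [O'Donnell and Servedio, 2007; Kane, 2014].

### 4.1 Analysis of HITS

**Theorem 1.** *Let $K$ be any symmetric nonnegative $n\times n$ matrix. Let $0<\eta\le1$ and $L=\log(2n/\eta)$. Let $\mathcal G$ be the event that $S=S_q$ and $\tilde S=S_{\tilde q}$ are both $\eta$-separated. Then*

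$$\mathbb E\big[1_{\mathcal G}\,\|x(S)-x(\tilde S)\|\big]\le C\kappa L^{3/2}. \tag{2}$$

*Moreover, for every nonnegative vector $y$ with $\|y\|\le1$,*

$$\mathbb E\Big[1_{\mathcal G}\,\Big|\log\frac{y^Tx(S)+\eta}{y^Tx(\tilde S)+\eta}\Big|\Big]\le C\kappa L^{7/2}. \tag{3}$$

*For $K=AA^T$, bound (2) also holds for the authority vectors.*

Bound (3) controls each page in relative terms. Taking $y=Ae_j/\|A\|$ gives a score $s_j=y^Tx(S)$ proportional to the authority weight of page $j$. Fix pages $j,l$ and $0<\tau\le1$. By Markov's inequality, the probability that $\mathcal G$ holds, that $s_j+\eta\ge(1+\tau)(s_l+\eta)$ on $S$, and that $j$ no longer outranks $l$ on $\tilde S$ is at most $C\kappa L^{7/2}/\tau$.

The proof joins the eigenvectors before and after the addition of a page by a curve. We bound the length of this curve by the decrease of certain angles, and then bound the total decrease over all pages using Lemma 2.

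**Positive matrices.** We first treat a symmetric matrix $H$ with $\|H\|\le1$ and all entries at least $\mu$, where $0<\mu\le1/n$. Put $\Lambda=\log(2/\mu)$. The matrix $H$ is indexed by $[n]$ and two extra indices, which are included in every submatrix $H_S$. Until the proof of Theorem 1, the quantities $\lambda_1(S)$ and $x(S)$ and the eigengap $\delta(S)=\lambda_1(S)-\lambda_2(S)$ refer to $H_S$.

Any symmetric matrix $M$ with off-diagonal entries at least $\mu$ has eigengap at least $\mu$. To see this, let $(\lambda,x)$ be its principal eigenpair, so that $x>0$, and let $f\perp x$ be a unit vector. Then

$$\lambda-f^TMf=\frac12\sum_{j\ne l}M_{jl}x_jx_l\Big(\frac{f_j}{x_j}-\frac{f_l}{x_l}\Big)^2\ge\frac\mu2\sum_{j,l}(f_jx_l-f_lx_j)^2=\mu. \tag{4}$$

**The curve of a page.** Fix $i$ and a set $S\not\ni i$. Put $\lambda^-=\lambda_1(S)$ and $\lambda^+=\lambda_1(S\cup\{i\})$. Let $b$ be column $i$ of $H$, restricted to the indices of $H_S$. For $\lambda>\lambda^-$ define

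$$\psi(\lambda)=e_i+(\lambda-H_S)^{-1}b,\qquad X(\lambda)=\frac{\psi(\lambda)}{\|\psi(\lambda)\|},\qquad \nu(\lambda)=\lambda-H_{ii}-b^T(\lambda-H_S)^{-1}b .$$

Then $(\lambda-H_{S\cup\{i\}})\psi=\nu e_i$. The function $\nu$ increases from $-\infty$ to $\infty$, with $\nu'=1/X_i^2$. Since $X(\lambda)$ is positive, $(\lambda,X(\lambda))$ is the principal eigenpair of

$$M(\lambda)=H_{S\cup\{i\}}+\nu(\lambda)e_ie_i^T .$$

In particular, $\nu(\lambda^+)=0$ and $X(\lambda^+)=x(S\cup\{i\})$. The curve extends continuously to $X(\lambda^-)=x(S)$.

Let $v(\lambda)=\|X'(\lambda)\|$ be the speed of the curve, and let $\ell_i=\int_{\lambda^-}^{\lambda^+}v\,d\lambda$. Let $\theta(\lambda,\Gamma)$ be the angle between $X(\lambda)$ and $X(\lambda+\Gamma)$. For a set containing $i$, all these objects are defined by first removing $i$.

**Lemma 3.** *For $\lambda>\lambda^-$ and $\Gamma>0$,*

$$0\le\partial_\Gamma\theta\le1/\Gamma,\qquad \partial_\lambda\theta\le0,\qquad \theta\le v\Gamma .$$

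*Moreover,*

$$\ell_i\le4(\lambda^+-\lambda^-)+2\int_{\mu^2/2}^1\big[\theta(\lambda^-,\Gamma)-\theta(\lambda^+,\Gamma)\big]\frac{d\Gamma}\Gamma . \tag{5}$$

**Proof.** Let $\phi_2,\phi_3,\dots$ be the other orthonormal eigenvectors of $M(\lambda)$, with eigenvalues $\lambda-\delta_j$, where $\mu\le\delta_2\le\delta_3\le\cdots$. Put $\omega_j=\phi_j(i)/X_i$. We have

$$(\lambda+\Gamma-M(\lambda))\,\psi(\lambda+\Gamma)=(\nu(\lambda+\Gamma)-\nu(\lambda))\,e_i .$$

Consequently,

$$X(\lambda+\Gamma)\ \propto\ X(\lambda)+\sum_{j\ge2}c_j\phi_j,\qquad c_j=\frac{\omega_j\Gamma}{\Gamma+\delta_j},\qquad X'(\lambda)=\sum_{j\ge2}\frac{\omega_j}{\delta_j}\phi_j. \tag{6}$$

Thus $\tan^2\theta=\sum c_j^2$, which is positive because $e_i$ is not parallel to $X$.

Write $\partial_\lambda\theta=-\alpha+\beta$. Here $-\alpha$ is the effect of moving the first endpoint, and $\beta=\partial_\Gamma\theta$ is the effect of moving the second. Put $r_j=\delta_j/(\Gamma+\delta_j)\in(0,1)$. Then $\omega_j/\delta_j=c_j/(\Gamma r_j)$ and $\partial_\Gamma c_j=c_jr_j/\Gamma$, so

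$$\alpha=\frac1{\Gamma\tan\theta}\sum_j\frac{c_j^2}{r_j},\qquad\beta=\frac{\cos^2\theta}{\Gamma\tan\theta}\sum_jc_j^2r_j .$$

Hence $0\le\beta\le\sin\theta/\Gamma$. By Cauchy–Schwarz, $\alpha\beta\ge\sin^2\theta/\Gamma^2$, and therefore $\alpha+\beta\ge2\sin\theta/\Gamma$.

Let $f=2\tan(\theta/2)$. Since $f=\sec^2(\theta/2)\sin\theta$ and $\sec^2(\theta/2)\le2$, we obtain

$$-\partial_\lambda\theta=\alpha-\beta\ \ge\ 2\Big(\frac{\sin\theta}\Gamma-\beta\Big)\ \ge\ \sec^2\frac\theta2\,\Big(\frac{\sin\theta}\Gamma-\beta\Big)=-\Gamma\,\partial_\Gamma\frac f\Gamma\ \ge\ 0. \tag{7}$$

So $f/\Gamma$ is nonincreasing in $\Gamma$, and its limit at $\Gamma=0$ is $v$. This gives $\theta\le f\le v\Gamma$.

It remains to prove (5). Let $\Gamma_0=\mu^2/2$. The component of $\psi(\lambda^-+\Gamma_0)$ along $x(S)$ is $b^Tx(S)/\Gamma_0\ge\mu/\Gamma_0=2/\mu$. By (4), its orthogonal component has norm at most $1+1/\mu\le2/\mu$. Hence

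$$\theta(\lambda,\Gamma_0)\le\theta(\lambda^-,\Gamma_0)\le\pi/4 .$$

At $\Gamma_0$ every $r_j$ is at least $2/3$, so

$$\theta(\lambda,\Gamma_0)\ge\frac\pi4\tan\theta(\lambda,\Gamma_0)\ge\frac\pi6\Gamma_0v\ge\frac{\Gamma_0v}2 .$$

Integrating (7) against $d\Gamma/\Gamma$ and using $f\le2$ gives

$$\int_{\Gamma_0}^1(-\partial_\lambda\theta)\,\frac{d\Gamma}{\Gamma}\ge \frac v2-2 .$$

Integrating this over $[\lambda^-,\lambda^+]$ gives (5). ∎

For a crawl $S$ and a page $i$, use the curve of $i$ to define

$$\Psi_i(S)=1-\frac2\pi\,\theta(\lambda_1(S),\Gamma).$$

Whether or not $i\in S$, this angle is measured from $x(S)$.

**Lemma 4.** *On every face and for every $\Gamma\in[\mu^2/2,1]$,*

$$\mathbb E\Big|\sum_{i\in R}\chi_i\Psi_i\Big|\le C\sqrt{m\Lambda}.$$

**Proof.** Assume $m\ge1$. Let $\mathcal N$ be the set of multiples of $\Gamma/n$ in $(0,3]$, so that $|\mathcal N|\le6/\mu^3$. Round $\lambda_1(S)+\Gamma$ up to a point $\hat\lambda\in\mathcal N$. Since $0\le\partial_\Gamma\theta\le1/\Gamma$, this changes the sum by at most $1$.

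Let $z$ be an independent standard Gaussian vector. For $\lambda\in\mathcal N$, let $D_{\lambda,z}$ be the sum in Lemma 2 for the matrix $H/\lambda$ and the vector $z$, with the extra indices added to $B$. Admissibility means $\lambda_1(S)<\lambda$. We set $D_{\lambda,z}=0$ when it fails.

Write $\psi_i$ for the unnormalized curve of page $i$. If $i\notin S$, then $w_i=z^T\psi_i(\lambda)$. If $i\in S$, then $w_i=\lambda z^T\psi_i(\lambda)/\nu(\lambda)$, and $\nu(\lambda)>0$. So almost surely $\sigma_i=\operatorname{sgn}z^T\psi_i(\lambda)$ in both cases.

Vectors $x,\psi$ at angle $\theta$ satisfy $\mathbb E_z[\operatorname{sgn}(z^Tx)\operatorname{sgn}(z^T\psi)]=1-2\theta/\pi$ (see [Goemans and Williamson, 1995]). The rounded sum therefore equals

$$\mathbb E_z\big[\operatorname{sgn}(z^Tx(S))\,D_{\hat\lambda,z}\big].$$

Its absolute value is at most $\mathbb E_zZ$, where $Z=\max_{\lambda\in\mathcal N}|D_{\lambda,z}|$.

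Applying Lemma 2 to $z$ and $-z$ gives $\mathbb Ee^{sZ}\le3|\mathcal N|e^{s^2m/2}$. By Jensen's inequality and the best choice of $s$, we get $\mathbb EZ\le\sqrt{2m\log(3|\mathcal N|)}$. ∎

Let $\delta(\lambda)=\delta_2$ be the eigengap of $M(\lambda)$. It equals $\delta^+$ at $\lambda^+$. It tends to $\delta^-$ as $\lambda\downarrow\lambda^-$, because the $i$th diagonal entry then tends to $-\infty$. Let $Q_i(\Gamma)$ be the Lebesgue measure of $\{\lambda\in(\lambda^-,\lambda^+):\delta(\lambda)<\Gamma\}$.

**Lemma 5.** *The following hold on every face.*

*(a) $\sum_{i\in R}\mathbb E\,\ell_i\le C\sqrt m\,\Lambda^{3/2}$.*

*(b) $\sum_{i\in R}\mathbb E\,Q_i(\Gamma)\le C\Gamma\sqrt m\,\Lambda^{3/2}$ for every $\Gamma\in[\mu,1]$.*

*(c) Let $y\ge0$, $\|y\|\le1$, $\eta\in[\mu,1]$ and $F(S)=\log(y^Tx(S)+\eta)$. Then $\sum_{i\in R}\mathbb E|F^+-F^-|\le C\sqrt m\,\Lambda^{7/2}$.*

**Proof.** (a) The bracket in (5) equals $\frac\pi2(\Psi_i^+-\Psi_i^-)$. By (1) and Lemma 4, its expectations sum to at most $C\sqrt{m\Lambda}$ for each $\Gamma$. The integral contributes a factor of at most $2\Lambda$. Also, $\sum_i\mathbb E[\lambda^+-\lambda^-]\le2\sqrt m$ by (1).

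(b) Along the curve, put

$$\Psi(\lambda)=1-\frac2\pi\theta(\lambda,\Gamma),\qquad \Phi(\lambda)=\Psi(\lambda)\min\big(\delta(\lambda)/\Gamma,\,1\big).$$

An analytic family of real symmetric matrices in one real parameter has analytic eigenvalue and eigenvector branches (Rellich's theorem; see [Kato, 1966]). So for almost every $\lambda$, and a suitable choice of $\phi_2$, the second eigenvalue has derivative $\nu'\phi_2(i)^2=\omega_2^2$. Thus

$$\delta'(\lambda)=1-\omega_2^2 . \tag{8}$$

Suppose $\delta(\lambda)<\Gamma$. By (6), $\tan\theta\ge|\omega_2|/2$ and $|\omega_2|\le v\Gamma$. Since $\Psi\le\cot\theta$, we get

$$\Psi\omega_2^2\le2|\omega_2|\le2v\Gamma .$$

Lemma 3 gives $\Psi\ge1-v\Gamma$ and $\Psi'\ge0$. Hence

$$\Phi'\ge\Psi\,(1-\omega_2^2)/\Gamma\ge1/\Gamma-3v .$$

Where $\delta(\lambda)\ge\Gamma$, we have $\Phi'\ge0$ almost everywhere. Integrating along the curve,

$$Q_i(\Gamma)/\Gamma\le\Phi(\lambda^+)-\Phi(\lambda^-)+3\ell_i .$$

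The endpoint values are $(W\Psi_i)^\pm$, where $W(S)=\min(\delta(S)/\Gamma,1)$ does not depend on $i$. By (1), the expected differences sum to $2\,\mathbb E[W\sum_i\chi_i\Psi_i]$. Now apply Lemma 4 and part (a).

(c) Write $M=M(\lambda)$. By (6), $(\lambda-M)X'=e_i/X_i-X$. So for every $T\ge0$,

$$X'=\int_0^Te^{t(M-\lambda)}(e_i/X_i-X)\,dt+e^{T(M-\lambda)}X' .$$

The matrix $e^{t(M-\lambda)}$ is entrywise nonnegative and fixes $X$, and $X'\perp X$. Therefore

$$y^TX'\ge-T\,y^TX-e^{-\delta(\lambda)T}v .$$

Choosing $T=\log(1/\eta)/\delta(\lambda)$ gives

$$\frac d{d\lambda}\log(y^TX+\eta)\ge-\frac{\Lambda}{\delta(\lambda)}-v .$$

Since $\delta(\lambda)\ge\mu$, we have $1/\delta(\lambda)\le1+\int_\mu^11\{\delta(\lambda)<\Gamma\}\,\Gamma^{-2}d\Gamma$. This bounds the negative part of $F^+-F^-$, and so

$$|F^+-F^-|\le(F^+-F^-)+2\ell_i+2\Lambda\Big(\lambda^+-\lambda^-+\int_\mu^1Q_i(\Gamma)\frac{d\Gamma}{\Gamma^2}\Big).$$

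Sum the expectations, using (1) with $|F|\le\Lambda$, together with (a) and (b). ∎

**Proof of Theorem 1.** We may assume $K\neq0$ and scale it so that $\|K\|=1/2$. Pad $K$ with two zero rows and columns. Put $N=n+2$, $\mu=\eta^2/(2N^3)$ and $H=K+\mu J$. Then $\|H\|\le1$ and $\Lambda\le CL$.

Write $(\lambda^H,x^H(S))$ for the principal eigenpair of $H_S$. Lemmas 1 and 5 give (2) and (3) for $x^H$, without the indicator.

Now let $S$ be $\eta$-separated for $K$. The vector $x^H(S)$ is proportional to $(\lambda^H-K_S)^{-1}\mathbf 1$, and $0<\lambda^H-\lambda_1(S)\le\mu N$. The projection of $\mathbf 1$ onto the top eigenspace of $K_S$ has norm at least $1$, because that space contains a nonnegative unit vector.

So $(\lambda^H-K_S)^{-1}\mathbf 1$ has a component of size at least $1/(\mu N)$ along $x(S)$. Its remainder has norm at most $2\sqrt N/\eta$. It follows that

$$\|x^H(S)-x(S)\|\le2\mu N^{3/2}/\eta\le\eta/n .$$

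On $\mathcal G$, replacing $x^H$ by $x$ therefore changes the quantities in (2) and (3) by at most $2/n$. It changes nothing when $S=\tilde S$. Since $\Pr(S\ne\tilde S)\le k\le\kappa\sqrt n/2$, both bounds follow.

Finally, let $K=AA^T$. Because $\tilde S\subseteq S$,

$$a(S)^Ta(\tilde S)=\frac{x(S)^TKx(\tilde S)}{\sqrt{\lambda_1(S)\lambda_1(\tilde S)}}=\sqrt{\frac{\lambda_1(S)}{\lambda_1(\tilde S)}}\;x(S)^Tx(\tilde S)\ge x(S)^Tx(\tilde S).$$

So the authority vectors are at least as close as the hub vectors. ∎

A very faint reset removes the separation condition. Replace a 0/1 matrix $A$ by $A+\zeta J$, with $0<\zeta\le1$. The entries of $K$ are then at least $n\zeta^2$, and $\|K\|\le4n^2$. By (4), every nonempty crawl is $\zeta^2/(4n)$-separated. The choice $\zeta=n^{-100}$ still gives $L=O(\log n)$.

### 4.2 Analysis of PageRank

For PageRank we can control the exact order, with no margin and no logarithms.

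**Theorem 2.** *For every graph, every $\epsilon\in(0,1)$ and all pages $j,l$, the crawls $S=S_q$ and $\tilde S=S_{\tilde q}$ satisfy*

$$\Pr\Big(\operatorname{sgn}\big(p_j(S)-p_l(S)\big)\ne\operatorname{sgn}\big(p_j(\tilde S)-p_l(\tilde S)\big)\Big)\le\sqrt2\,\kappa .$$

Here $\operatorname{sgn}0=0$. Averaging over pairs, the expected fraction of pairs whose order changes is at most $\sqrt2\,\kappa$. The proof regards fetching a page as a decision in a control problem, a view also used in PageRank optimization [Csáji et al., 2014].

**Proof.** Apply Lemma 2 with $M=(1-\epsilon)P$ and $z=M(e_j-e_l)$. Every set is admissible, and

$$(I-(1-\epsilon)P_S)^{-1}(e_j-e_l)=e_j-e_l+u .$$

Therefore $F(S):=\operatorname{sgn}(p_j(S)-p_l(S))$ equals $\operatorname{sgn}(\mathbf 1^Tu)$.

Subtracting the equations for $u^+$ and $u^-$ gives

$$u^+-u^-=w_i^-\,(I-M_{S\cup\{i\}})^{-1}e_i .$$

The vector multiplying $w_i^-$ is nonnegative, and its $i$th entry is positive. So $w_i^+=u_i^+$ has the same sign as $w_i^-$, and $\sigma_i$ does not depend on whether $i\in S$. The same formula shows that $|F^+-F^-|=\sigma_i(F^+-F^-)$.

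It follows that $\mathbb ED=0$ on every face. Comparing second-order terms in Lemma 2 as $s\downarrow0$ then gives $\mathbb ED^2\le m$. By (1),

$$\sum_{i\in R}\mathbb E|F^+-F^-|=2\,\mathbb E[FD]\le2\sqrt m .$$

Lemma 1 completes the proof. ∎

## 5 LSI and the Eigengap

Ng et al. [2001a] observed that the first singular vector in Latent Semantic Indexing is a HITS vector, and they tested it on randomly sampled corpora. Theorem 1 applies to sampling documents, since $A$ enters only through $AA^T$ and may have any number of columns. The same analysis shows that sampling creates an eigengap.

**Theorem 3.** *Let $A\ne0$ be a nonnegative matrix with $n\ge2$ rows and at least two columns. Suppose each row has squared norm at most $d$. For $0<q<1$, $S=S_q$ and every $\gamma\ge d$,*

$$\Pr\big(\lambda_1(A_S^TA_S)-\lambda_2(A_S^TA_S)\le\gamma\big)\le C\,\frac\gamma{\|A\|^2}\sqrt{\frac n{q(1-q)}}\;\log^{3/2}(2n).$$

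For a graph, $d$ is the maximum out-degree. Fix $q$ and suppose $\|A\|^2\gg d\sqrt n\log^{3/2}n$. Then most crawls have an eigengap much larger than $d$, even if the full graph has none. This supplies the large gap that Theorem 1 of [Ng et al., 2001a] needs in order to protect against adversarial link changes.

Earlier gap estimates for arbitrary matrices add independent noise to the entries or the diagonal [Minami, 1996; Nguyen et al., 2015]. Here the only randomness is which rows are observed.

**Proof.** Scale so that $\|A\|^2=1/2$. Then $\gamma\ge d\ge1/(2n)$. We may assume $\gamma\le1/4$, since otherwise the bound is trivial.

Form $H$ from $K=AA^T$ as in the proof of Theorem 1, with $\mu=1/(2N^3)$. This raises each eigenvalue by an amount between $0$ and $\mu N\le\gamma/n$.

Let $\mathcal B$ be the event in the theorem. Let $A_i$ be row $i$ of $A$, and let $a$ be a top unit eigenvector of $A_S^TA_S$. On $\mathcal B$, the eigengap of $H_S$ is at most $2\gamma$. Adding a row $i\notin S$ raises the top eigenvalue of $A_S^TA_S$ by at least $(A_ia)^2$, and $(A_ia)^2\le d\le\gamma$. Since $\delta'\le1$ by (8), on $\mathcal B$ we have

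$$Q_i(4\gamma)\ge\min(\lambda^+-\lambda^-,\,2\gamma)\ge(A_ia)^2-\gamma/n\qquad(i\notin S).$$

The event $i\notin S$ has probability $1-q$ and is independent of $Q_i$. Lemmas 5(b) and 1 therefore give

$$\mathbb E\Big[1_{\mathcal B}\sum_{i\notin S}(A_ia)^2\Big]\le C(1-q)\,\gamma\sqrt{\frac n{q(1-q)}}\,\log^{3/2}(2n). \tag{9}$$

Next we bound the sum from below. Let $Y=A_S^TA_S-qA^TA$. Its expected squared Frobenius norm is at most $q(1-q)nd^2$. By Markov's inequality,

$$\Pr\Big(\|Y\|>\tfrac14q(1-q)\|A\|^2\Big)\le\frac{4d}{\|A\|^2}\sqrt{\frac n{q(1-q)}} .$$

Off this event, use $\lambda_1(A_S^TA_S)\ge q\|A\|^2-\|Y\|$ to get

$$\sum_{i\notin S}(A_ia)^2=\frac{(1-q)\lambda_1(A_S^TA_S)-a^TYa}q\ \ge\ (1-q)\|A\|^2-\frac{2\|Y\|}q\ \ge\ \frac{1-q}2\,\|A\|^2 .$$

Combining this with (9) and $d\le\gamma$ proves the theorem. ∎

## 6 Further Examples

We now check that the $\sqrt n$ scale cannot be improved. Fix $q\in(0,1)$, take $n$ large, and let $c>0$ denote constants depending only on $q$.

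For Theorem 1, let $m=\lfloor qn\rfloor$. Page 1 links to pages $2,\dots,m+1$, and every other page links only to page 1. Then $K=AA^T$ has two blocks: the scalar $m$ and an all-ones matrix. The eigenvalues of every $K_S$ are integers, so all nonempty crawls are $1/n$-separated.

Suppose that $1\in\tilde S$ and $|\tilde S\setminus\{1\}|<m\le|S\setminus\{1\}|$. Then $x(\tilde S)=e_1$, while $x_1(S)\le(m+1)^{-1/2}$. So the two vectors are at distance at least $1$.

The condition on the set sizes says that the $m$th smallest of $U_2,\dots,U_n$ lies in $(\tilde q,q]$. This order statistic has a beta density, which is at least $c\sqrt n$ on $[q-n^{-1/2},q]$. Hence for $\tilde q\ge q/2$ and $\eta=1/n$, the left side of (2) is at least $c\min(\kappa,1)$.

For the other two theorems, use the graph of Section 2, with $n=2m+2$. The eigengap is the absolute difference of two independent binomial counts. For $1\le\gamma\le\sqrt n$, it is at most $\gamma$ with probability at least $c\gamma/\sqrt n$. Since $\|A\|^2=m$ and $d=1$, this matches Theorem 3 up to the logarithm.

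PageRank orders the two sites by the same counts. When $k=1$, the probability that the counts are tied and exactly one linking page is then lost is at least $c/\sqrt n$. This matches Theorem 2 up to a constant.

## 7 Discussion

Worst-case analysis attributes the stability of PageRank to its reset and the stability of HITS to its eigengap. Against small random losses from a random crawl, both algorithms have a further source of stability: their matrices are nonnegative. For fixed $q$, the loss of $o(\sqrt n)$ pages leaves almost all PageRank comparisons intact, however small the reset. On crawls separated at inverse-polynomial precision, HITS tolerates the same loss up to logarithmic factors.

These results do not cover the loss of 30% of the pages, as in the experiments of Ng et al. [2001a]. Section 6 shows that no guarantee for HITS on all graphs could do so.

Two questions remain open. The first is whether the separation condition and the logarithms can be removed from (2). The second concerns deleting a page of a directed graph together with its in-links, which removes a row and a column at once. Our argument handles complete vertex deletion for undirected eigenvector centrality, but not for directed HITS or PageRank.
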